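# Calibration for All Hierarchical Decisions: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Utility Calibration (HUC) makes a multiclass predictor reliable for a list of utilities fixed in advance. A label tree, however, serves many users, who choose their own granularities and costs after the predictor is released. We determine the cost of recalibrating one predictor for all of them. Suppose that each user works with at most $m$ categories on boundedly many nested levels, and acts on a category only when its predicted probability exceeds $\theta$. Let $s=\lceil1/\theta\rceil-1$. About $m$ samples are necessary and sufficient statistically. We give a polynomial-time algorithm that uses about $m^{\max\{1,s/2\}}$ samples, and prove that this exponent is optimal under the noisy XOR assumption. Under that assumption, efficient algorithms therefore attain the statistical exponent exactly when $\theta\ge1/3$. The output has small utility calibration error, node-wise error and swap regret, and nearly preserves log loss. Without any confidence floor, we calibrate the top-1 decision at every cut of the tree to accuracy $\varepsilon$ with exponent $\widetilde O(\varepsilon^{-1/2})$, and show that no fixed exponent suffices.

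## 1 Introduction

A canonically calibrated predictor can be handed to any decision maker, but testing this property takes exponentially many samples in the number of classes $K$ (Gopalan et al., 2024). Restricting attention to decisions with few actions removes the statistical barrier (Zhao et al., 2021). A computational barrier remains even for two actions (Gopalan et al., 2024). Utility Calibration (UC) avoids both by auditing specified utilities (Hegazy et al., 2025).

Futami et al. (2026) brought label trees into this framework. They split the utility residual into node contributions, defined HUC to audit those contributions separately, and corrected violations with HUC-Boost. Their audit enumerates a finite utility class, and they name two limitations: decisions outside that class are not covered, and the decisions are not guaranteed to be optimal.

These limitations matter most in the setting for which taxonomies are built. One user of a species classifier separates birds by species and insects by order, while another does the reverse. Each has different costs and a different threshold for abstaining. There are exponentially many such granularities and infinitely many cost structures. We ask whether the tree makes it feasible to calibrate for all of them at once.

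It does, and the price is governed by the smallest confidence $\theta$ at which users are willing to act. For small fixed accuracy and users with at most $m$ categories, the sample complexities are as follows, up to factors polynomial in the tree depth and $\log K$.

| Confidence floor | Unrestricted computation | Polynomial time |
|---|---|---|
| $\theta\ge1/3$ | $m$ | $m$ |
| $1/4\le\theta<1/3$ | $m$ | $m^{3/2}$ |
| $1/(s+1)\le\theta<1/s$, with $s\ge3$ | $m$ | $m^{s/2}$ |

The reason is that the nodes with probability above $\theta$ lie on at most $s$ root paths. A hierarchical decision is a contest between these paths, so searching for a poorly served user is a constraint satisfaction problem of arity $s$. This leads to three contributions.

1. **Simultaneous recalibration.** We reduce the audit of all hierarchical decisions to products of functions of single paths (Theorem 3.8). The resulting algorithm attains the rates above for UC, HUC and swap regret on every tree (Theorem 3.3).
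2. **Matching lower bounds.** The linear rate is optimal unconditionally, and the exponent $s/2$ is optimal under noisy XOR. Both bounds hold for top-1 classification with abstention on depth-two trees (Theorem 3.4).
3. **Decisions without a floor.** We give polynomial-time approximation schemes for top-1 decisions at all cuts and for all monotone hierarchical payoffs. For the first problem, we rule out a fully polynomial scheme under the same assumption (Theorem 3.5).

## 2 Preliminaries and a Limitation of Prespecified Utilities

### 2.1 Utility Calibration on a Label Tree

The label tree has node set $V$, root $\rho$, depth $D$ and $K\ge2$ leaves. One-child nodes are contracted, so $|V|<2K$. Write $b\preceq v$ if $b$ lies on the path from $\rho$ to $v$, endpoints included. For a leaf $y$ and a probability vector $p$ on the leaves, set
$$J_v(y)=\mathbf 1\{v\preceq y\},\qquad \pi_v(p)=\sum_yp_yJ_v(y).$$

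A predictor $f$ maps an input $X$ to a distribution $P=f(X)$ for the label $Y$. Its log loss is $\mathcal L(f)=\mathbb E[-\log f(X)_Y]$. Subgroups are given by a finite nonempty class $\mathcal C$ of $[-1,1]$-valued functions of $X$.

For a utility $u(p,y)\in[-1,1]$ and a positive $p$, let $\mu_{u,v}(p)=\sum_yp_yJ_v(y)u(p,y)/\pi_v(p)$ and $\mu_u=\mu_{u,\rho}$. The contribution of an internal node $v$ is
$$\Delta_{u,v}(p,y)=\sum_{v'\text{ child of }v}J_{v'}(y)\mu_{u,v'}(p)-J_v(y)\mu_{u,v}(p).$$

**Definition 2.1** (Hegazy et al., 2025; Futami et al., 2026). With suprema over $c\in\mathcal C$, $u\in\mathcal U$, intervals $I$ and internal nodes $v$,
$$\mathrm{UC}(f;\mathcal C,\mathcal U)=\sup\big|\mathbb E[c(X)\mathbf 1\{\mu_u(P)\in I\}\{u(P,Y)-\mu_u(P)\}]\big|,$$
$$\mathrm{HUC}(f;\mathcal C,\mathcal U)=\sup\big|\mathbb E[c(X)\mathbf 1\{\mu_u(P)\in I\}\Delta_{u,v}(P,Y)]\big|.$$

### 2.2 Decisions at Mixed Granularity

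A *cut* is a set of non-root nodes whose subtrees partition the leaves. Its *top-1 rule* reports the most probable node $b$ of the cut and receives $J_b(y)$.

**A six-leaf example.** Let the root have children $v_1,v_2,v_3$, each with two leaves. Take the constant prediction and true label distribution
$$p=(.25,.15\mid .18,.18\mid .12,.12),\qquad p^\star=(.25,.15\mid0,0\mid.30,.30).$$
The top-1 rules at depths one and two report $v_1$ and $y_1$, and both have zero HUC. At the cut $\{y_1,y_2,v_2,v_3\}$, the top-1 rule reports $v_2$ with confidence $.36$ and is always wrong.

Futami et al. (2026, Appendix G) do control all cuts when a fixed utility is averaged below the cut. Here the cut changes the decision itself. Whether $v_2$ is reported depends on whether another branch has been refined. This interaction between branches determines the complexity.

## 3 Calibration for All Hierarchical Decisions

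### 3.1 Hierarchical Rules and Main Results

Fix $\theta\in(0,1)$ and let $s=\lceil1/\theta\rceil-1$. A node $v$ is *heavy* under $p$ if $\pi_v(p)>\theta$. At most $s$ pairwise incomparable nodes can be heavy.

**Definition 3.1** (Hierarchical rule). An *$(m,h,\theta)$-rule* consists of the following.

- A set $B$ of at most $m$ non-root nodes, with at most $h$ on any root-to-leaf path.
- A finite ordered action set $\mathcal A$. Each action $a$ has an *anchor* $v(a)\in B\cup\{\rho\}$, and some action is anchored at $\rho$. Let $B(a)=\{b\in B:b\preceq v(a)\}$.
- Payoffs $U(a,y)\in[-1,1]$ that depend on $y$ only through $\sum_{b\in B(a)}J_b(y)$.
- Real scores $\mathrm{sc}_a(p)$ that are arbitrary measurable functions of $(\pi_b(p))_{b\in B(a)}$.

The action $\psi(p)$ has the largest score among actions with heavy anchors, with ties resolved by the order on $\mathcal A$. The utility is $u(p,y)=U(\psi(p),y)$. The rule is *Bayes* if $\psi(p)$ always maximizes $\sum_yp_yU(a,y)$ over all of $\mathcal A$.

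Let $\mathcal U_\theta(m,h)$ be the class of all such rules. With $h=1$, it contains Chow's reject rule (Chow, 1970) at every cut of size at most $m$ and every threshold above $\theta$. It also contains the cost-sensitive versions of this rule that abstain below $\theta$. With $h=2$ and $\theta=0.3$, it contains the abstain/scenario/intent rules that Futami et al. (2026) use for MASSIVE.

To measure optimality, define the *swap regret*
$$\mathrm{Reg}(f;\mathcal C,\mathcal U)=\sup\mathbb E\big[c(X)\{U(\varphi(\psi(P)),Y)-U(\psi(P),Y)\}\big].\tag{1}$$
The supremum is over Bayes rules in $\mathcal U$, nonnegative $c\in\mathcal C$ and maps $\varphi:\mathcal A\to\mathcal A$.

A positive predictor $f$ is an *$\varepsilon$-recalibration* of $f_0$ for $\mathcal U$ if UC, HUC and Reg are all at most $\varepsilon$ and
$$\mathcal L(f)\le\mathcal L(f_0)+\varepsilon.\tag{2}$$
Condition (2) prevents discarding the information in $f_0$. All samples are i.i.d. In upper bounds, arithmetic operations and calls to $f_0$ and $c$ have unit cost. A polynomial-time algorithm must return a predictor that can be evaluated in polynomial time.

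The computational lower bounds use a standard assumption (see Alekhnovich, 2003). It is supported by sum-of-squares and low-degree lower bounds (Kothari et al., 2017; Mao, 2026).

**Assumption 3.2** (Noisy XOR). Fix $d\ge3$ and $\alpha>0$. A sample is a uniformly random tuple of distinct indices $j_1,\dots,j_d\in[N]$ together with a sign. Under the null, the sign is uniform. Under the alternative, its conditional mean is $\frac12\prod_i\zeta_{j_i}$ for a hidden uniform $\zeta\in\{\pm1\}^N$. No randomized polynomial-time algorithm distinguishes these cases from $N^{d/2-\alpha}$ samples with advantage $1/4$ for all large $N$.

**Theorem 3.3** (Upper bounds). *Let $\varepsilon,\delta\in(0,1)$ and $Q=2shD\log(2K|\mathcal C|/\delta)/\varepsilon$. For every tree, distribution and $f_0$, a deterministic $\varepsilon$-recalibration for $\mathcal U_\theta(m,h)$ can be found with probability $1-\delta$:*

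1. *from $n=m^{\max\{1,s/2\}}Q^{O(sh)}$ samples, in time $\mathrm{poly}(n,K,|\mathcal C|)$;*
2. *from $m\,Q^{O(sh)}$ samples, with unrestricted computation.*

**Theorem 3.4** (Lower bounds). *Fix $\theta$ and $\varepsilon\le2^{-23}4^{-s}(1/s-\theta)^4$. Consider depth-two trees with $m=K$, $h=1$ and $\mathcal C=\{1\}$. Suppose that, on every instance, an algorithm with probability at least $2/3$ returns a positive predictor that satisfies (2) and has at least one of UC, HUC and Reg at most $\varepsilon$.*

1. *The algorithm uses $\Omega_\theta(K)$ samples.*
2. *If $s\ge3$ and Assumption 3.2 holds, it cannot run in polynomial time with $O(K^{s/2-\alpha})$ samples for any $\alpha>0$.*

The floor can be removed if the exponent is allowed to depend on the accuracy. Let $\mathcal U_{\rm cut}(m)$ be the class of top-1 rules, without abstention, at all cuts of size at most $m$.

We also consider *monotone* problems. In these, each of finitely many actions $a$ has an anchor $v(a)\in V$, and $U(a,y)\in[-1,1]$ is a nondecreasing function of the depth of the lowest common ancestor of $v(a)$ and $y$. There is no restriction on nesting. Such payoffs have the form
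$$U(a,y)=\gamma_a+\sum_{\rho\ne b\preceq v(a)}\gamma_{a,b}J_b(y),\qquad\gamma_{a,b}\ge0,\quad\sum_b\gamma_{a,b}\le2.\tag{3}$$
The *plug-in rule at precision $\theta$* maximizes $\gamma_a+\sum_b\gamma_{a,b}\pi_b^\downarrow(p)$. Here $\pi_b^\downarrow(p)=\theta\,|\{k\ge1:k\theta<\pi_b(p)\}|$ is the subtree probability rounded down.

**Theorem 3.5** (No confidence floor). *Let $Q=2D\log(2K|\mathcal C|/\delta)/\varepsilon$. For some $d=O(\sqrt{\varepsilon^{-1}\log(2/\varepsilon)})$, each of the following can be found with probability $1-\delta$ in time $\mathrm{poly}(n,K,|\mathcal C|)$:*

1. *an $\varepsilon$-recalibration for $\mathcal U_{\rm cut}(m)$, from $n=m^{d/2}Q^{O(d)}$ samples;*
2. *from $n=m^{d/2}Q^{O(d/\varepsilon)}$ samples, a predictor satisfying (2) under which the plug-in rule at precision $\varepsilon/20$ has swap regret at most $\varepsilon$ in every monotone problem with at most $m$ distinct anchors.*

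*Under Assumption 3.2, the first task requires $K^{\Omega(\log(1/\varepsilon))}$ samples in polynomial time for every small fixed $\varepsilon$, even when $D=2$ and $m=K$.*

### 3.2 Error Decomposition along Heavy Paths

Fix $0<\eta\le\theta/2$ and $G=\lceil2(D+1)/(\theta\eta)\rceil$. Call a positive $p$ *rounded* if every heavy node has probability in $\{1/G,2/G,\dots,1\}$.

**Lemma 3.6** (Rounding). *For each positive $p$, one can compute in polynomial time a rounded vector $\mathrm{round}(p)\ge(1-\eta)p$, where the inequality is coordinatewise.*

A *summary* maps a rounded $p$ and a heavy node $t$ to a value $\sigma(p,t)\in[H]$. Fix a family $\Sigma$ of at most $H$ efficiently computable summaries. In our main application, a summary lists the probabilities at $h$ chosen depths on the path to $t$.

**Definition 3.7** (Path rule). A *path rule* assigns to each rounded $p$ and heavy $t$ a *report* $Z_t(p)$ in a totally ordered set, subject to two conditions.

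- **(P1)** For each $t$ there is $\sigma_t\in\Sigma$ such that $t$ and $\sigma_t(p,t)$ determine $Z_t(p)$.
- **(P2)** There is a set $B$ of at most $m$ nodes such that $Z_t(p)\ge Z_{\mathrm{parent}(t)}(p)$ for all heavy $t\ne\rho$, with equality if $t\notin B$.

The final report is $Z(p)=\max_{t\text{ heavy}}Z_t(p)$.

Thus $Z_t$ describes the best action available on the path to $t$. For a rounded predictor $f$, define
$$\mathcal E(f)=\sup\Big|\mathbb E\big[c(X)\,g\big(Z,\max\{\pi_w(P),\theta\}\big)\{J_w(Y)-\pi_w(P)\}\big]\Big|,\tag{4}$$
where $Z=Z(P)$ and $w=w(Z)$. The supremum is over $c\in\mathcal C$, path rules, maps $w$ from reports to nodes, and $[-1,1]$-valued functions $g$. Appendix C shows that $\mathcal E$ controls UC, HUC and Reg.

We bound $\mathcal E$ by audits that do not refer to any user. Let $2\le d\le s+1$ satisfy
$$\text{the AND of }s-1\text{ bits is uniformly within }\eta/s\text{ of a polynomial of degree at most }d-1.\tag{5}$$
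The choice $d=\max\{2,s\}$ always works.

Fix a rounded predictor $\bar f$ and a nonempty ancestor-closed set $F\subseteq V$. The nodes of $F$ that are heavy under $\bar f(x)$ form a subtree with at most $s$ leaves. List those leaves in a fixed order as $t_1(x),\dots,t_s(x)$, repeating the last if necessary. Also fix at most $2|V|$ sign functions $\chi$ on $V$ whose uniform average satisfies $\mathbb E_\chi\chi(w)\chi(w')=\mathbf 1\{w=w'\}$. The rows of a Hadamard matrix suffice.

A *frame* is a choice of $c\in\mathcal C$, pairs $(i_j,\sigma_j)\in[s]\times\Sigma$ for $j\in[d]$, a depth $\ell\in[D]$, a value $q\in\{\theta,1/G,\dots,1\}$ and one $\chi$. It defines
$$z_j(x)=\big(t_{i_j}(x),\,\sigma_j(\bar f(x),t_{i_j}(x))\big),$$
$$r(x,y)=\sum_{w\text{ at depth }\ell}\chi(w)\,\mathbf 1\big\{\max\{\pi_w(\bar f(x)),\theta\}=q\big\}J_w(y).$$
Note that $|r|\le1$. Identify $F\times[H]$ with $[N]$, where $N=|F|H$. A frame and a function $k:[N]^d\to[-1,1]$ give the audit
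$$\Psi(x,y)=c(x)\,k(z_1(x),\dots,z_d(x))\,r(x,y).$$
For any function $\Psi$ and predictor $f$, write $\langle\Psi\rangle_f=\mathbb E[\Psi(X,Y)-\sum_yf(X)_y\Psi(X,y)]$. Call $k$ a *sign product* if $k(z)=\prod_j\phi_j(z_j)$ with $\phi_j:[N]\to\{\pm1\}$.

**Theorem 3.8** (Decomposition). *Let $\lambda\ge0$. Suppose that $\bar f\ge(1-\eta-\lambda)f$ and that each node outside $F$ is heavy under $\bar f(X)$ with probability at most $\eta/m$. Set $\beta=\lceil\log_2(d|V|H)\rceil$ and $\Lambda=(2sH\beta)^dD(G+1)$. Then*
$$\mathcal E(\bar f)\le4\eta+\lambda+\Lambda\max\langle\Psi\rangle_f,$$
*where the maximum is over frames and sign products.*

### 3.3 Path-Boost: Post-Hoc Correction for All Path Rules

There are exponentially many sign products, so we use a semidefinite relaxation.

**Proposition 3.9** (Efficient audit class). *For $d\ge2$ there is a symmetric class $\mathcal K$ of functions $[N]^d\to[-1,1]$ that contains all sign products. Linear optimization over $\mathcal K$ is a semidefinite program of size $N^{O(d)}$. For $n\ge N^{d/2}$, arbitrary $z^1,\dots,z^n\in[N]^d$ and independent uniform signs $\xi_t$,*
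$$\mathbb E\sup_{k\in\mathcal K}\frac1n\sum_{t=1}^n\xi_tk(z^t)\le15\sqrt{\log(4n)}\,\big(N^{d/2}/n\big)^{1/3}.$$

**Algorithm 1: Path-Boost.** Fix a leaf $y_0$ with point mass $e_{y_0}$, and $\lambda\in[0,1/2]$. Set $\tau=\eta/\Lambda$ and $f=(1-\eta)f_0+\eta/K$. Repeat for at most $T$ rounds:

1. Set $\bar f=\mathrm{round}((1-\lambda)f+\lambda e_{y_0})$.
2. Draw $n_0$ fresh inputs. Let $F$ consist of the nodes that are heavy under $\bar f$ on at least one of them.
3. Draw $n_1$ fresh labeled samples. Over all frames and $k\in\mathcal K$, find $\Psi$ that maximizes the empirical version of $\langle\Psi\rangle_f$ to within $\tau/8$.
4. If the value found is below $3\tau/4$, return $\bar f$.
5. Otherwise multiply $f(x)_y$ by $\exp(\tau\Psi(x,y)/2)$ and renormalize.

The parameter $\lambda$ is nonzero only in Theorem 3.5(1), where it forces every cut to contain a heavy node.

**Proposition 3.10** (Termination and sample size). *Let $R=HsD\log(2K|\mathcal C|/\delta)/\eta$. For suitable $T,n_0,n_1$, Path-Boost uses $n=m^{d/2}R^{O(d)}$ samples and $\mathrm{poly}(n,K,|\mathcal C|)$ time. With probability $1-\delta$, its output satisfies*
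$$\mathcal E(\bar f)\le5\eta+\lambda,\qquad\mathcal L(\bar f)\le\mathcal L(f_0)+4\eta+2\lambda.$$
*If Step 3 searches the sign products exhaustively instead, $mR^{O(d)}$ samples suffice.*

## 4 Related Work

The closest work is that of Futami et al. (2026). Applying their algorithm to all cuts of size $m$ can require $2^{\Omega(m)}$ utilities in each audit. Hegazy et al. (2025) distinguish auditing a given utility from finding the worst one in a class, and observe that the latter is infeasible for rich classes. Gopalan et al. (2024) relate auditing to agnostic learning and derive hardness from random XOR. They attain time $K^{O(1/\varepsilon)}$ for smooth functions of linear projections of the prediction. Their notion and ours are incomparable, since we restrict the payoffs but allow exact maximization over many actions. Gupta and Ramdas (2022) calibrate the top label for one fixed label set. Rivkin et al. (2026) show that serving all Lipschitz losses takes exponentially many samples in $K$. Work on hierarchical decoding (Deng et al., 2012; Ramaswamy et al., 2015; Goren et al., 2024) designs individual rules rather than one predictor calibrated for all of them.

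Several of our tools come from earlier work. The audit-and-update loop follows Hébert-Johnson et al. (2018). Barak and Moitra (2016) turned refutation algorithms into Rademacher bounds. Proposition 3.9 is a version of the semirandom XOR refutation theorem of Abascal et al. (2021). Its short proof uses their separation of frequent pairs and the reweighting of Hsieh et al. (2023). Kalai et al. (2008) used polynomial approximations of AND in agnostic learning, and the bitwise factorization of comparisons is standard in communication complexity. Daniely et al. (2013) found an analogous gap between statistical and efficient learning for halfspaces over sparse vectors. What is new here is the pair of reductions showing that calibration for all hierarchical decisions has arity exactly $\lceil1/\theta\rceil-1$, whatever the size of the tree or the number of actions.

## 5 Conclusion and Limitations

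One predictor can be recalibrated efficiently for all hierarchical decisions above a confidence floor. The optimal statistical exponent is one, and under noisy XOR the optimal efficient exponent is $\max\{1,s/2\}$.

The bounds are sharp in $m$ only. The factor $Q^{O(sh)}$ is large and has not been optimized, and we make no claim of practical efficiency. The updates are not confined to one node, as those of HUC-Boost are. Without a floor, the exponent for all cuts lies between $\Omega(\log(1/\varepsilon))$ and $\widetilde O(\varepsilon^{-1/2})$, and we leave this gap open.

## Guide to the Appendices

| Appendix | Content |
|---|---|
| A | Lemma 3.6 and Theorem 3.8 |
| B | Proposition 3.9 |
| C | Proposition 3.10, Theorem 3.3 and the upper bounds of Theorem 3.5 |
| D | Theorem 3.4 and the lower bound of Theorem 3.5 |

## A Rounding and the Path Decomposition

We use the following fact twice. If probability vectors satisfy $p'\ge(1-\eta')p$, then their total variation distance is at most $\eta'$, and so is $|\pi_v(p')-\pi_v(p)|$ for every $v$.

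### A.1 Proof of Lemma 3.6

Let $V'=\{v:\pi_v(p)\ge\theta/2\}$. This set is ancestor-closed, and $|V'|\le2(D+1)/\theta\le\eta G$. Partition the leaves $y$ into blocks according to the deepest $v\in V'$ with $v\preceq y$.

Replace the mass $x$ of each block by $\lceil(1-\eta)xG\rceil/G$. The new masses sum to at most $1-\eta+|V'|/G\le1$. Add the deficit, which is a multiple of $1/G$, to the first block. Rescaling within blocks gives a probability vector $p'\ge(1-\eta)p$.

A node outside $V'$ has $\pi_v(p')<\theta/2+\eta\le\theta$, so it is not heavy. The leaves below a node of $V'$ form a union of blocks, so their mass is a multiple of $1/G$. ∎

### A.2 Proof of Theorem 3.8

Fix $c$, a path rule, $w$ and $g$ in (4). Reports with $w(Z)=\rho$ contribute zero, so we may set $g=0$ on them. For a report $Z$, let
$$\Psi_Z(x,y)=c(x)\,g\big(Z,\max\{\pi_{w(Z)}(\bar f(x)),\theta\}\big)J_{w(Z)}(y).$$
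Substituting $Z=Z(\bar f(x))$ defines a function $\Psi_*$. Substituting $Z_i=Z_{t_i(x)}(\bar f(x))$ defines $\Psi_i$. Under any predictor, the residuals of these functions lie in $[-1,1]$. We must bound $|\langle\Psi_*\rangle_{\bar f}|$, which is at most $|\langle\Psi_*\rangle_f|+\eta+\lambda$.

**Step 1: restriction to $F$.** Except on an event of probability $\eta$, no node of $B\setminus F$ is heavy. Outside that event, (P2) shows that every heavy node has the same report as its deepest ancestor in $F$. That report is at most some $Z_i$. Hence $Z=\max_iZ_i$.

For $j\ne i$, let $b_{ij}(x)$ indicate that $Z_i>Z_j$, or that $Z_i=Z_j$ and $i<j$. Exactly one product $\prod_{j\ne i}b_{ij}$ equals one. Replacing $\Psi_*$ by $\sum_i\Psi_i\prod_{j\ne i}b_{ij}$ therefore changes the moment by at most $2\eta$.

**Step 2: reduction to $d$ paths.** Write the polynomial in (5) in multilinear form, with coefficients $\alpha_S$ for $|S|\le d-1$. It is bounded by $2$ on $\{0,1\}^{s-1}$, so Möbius inversion gives $|\alpha_S|\le2^{|S|+1}$. Thus $\sum_S|\alpha_S|\le2(2s)^{d-1}$.

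Substituting this polynomial for each of the $s$ products changes the moment by at most $\eta$ in total. Consequently,
$$|\langle\Psi_*\rangle_{\bar f}|\le4\eta+\lambda+(2s)^d\max_{i,\ S\not\ni i,\ |S|<d}\Big|\Big\langle\Psi_i\prod_{j\in S}b_{ij}\Big\rangle_f\Big|.\tag{6}$$

**Step 3: fixing the summaries.** Fix $i$ and $S$. Multiply the function in (6) by
$$1=\prod_{j\in S\cup\{i\}}\ \sum_{\sigma_j\in\Sigma}\mathbf 1\{\sigma_{t_j}=\sigma_j\}.$$
This gives at most $H^d$ terms. In each term, put $z_j=(t_j,\sigma_j(\bar f(x),t_j))$. The indicator for $j$ is a function of $z_j$. Wherever it equals one, (P1) shows that $Z_j$ is also a function of $z_j$.

**Step 4: factoring the comparisons.** Order the at most $dN\le2^\beta$ pairs $(j,z_j)$ by their reports, resolving ties in favor of smaller $j$ and then arbitrarily. Pairs that never occur are placed arbitrarily. Encode the ranks as $\beta$-bit strings. If $a$ and $a'$ are the strings of $(i,z_i)$ and $(j,z_j)$, then
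$$b_{ij}=\sum_{l=1}^\beta\mathbf 1\{a_{<l}=a'_{<l}\}\,a_l(1-a'_l)=\sum_{l=1}^\beta\mathbb E_\xi\big[\xi(a_{<l})a_l\cdot\xi(a'_{<l})(1-a'_l)\big],$$
where $\xi$ is a uniformly random sign function on strings. Using independent copies of $\xi$, the product $\prod_{j\in S}b_{ij}$ becomes a sum of at most $\beta^d$ averages of products $\prod_{j\in S\cup\{i\}}\phi_j(z_j)$ with $|\phi_j|\le1$.

**Step 5: factoring the audited node.** Write $r_{\ell,q,\chi}$ for the function $r$ of a frame. Orthogonality of the $\chi$ gives
$$\Psi_i=c\sum_{\ell,q}\mathbb E_\chi\Big[\mathbf 1\{w(Z_i)\text{ has depth }\ell\}\,g(Z_i,q)\,\chi(w(Z_i))\;r_{\ell,q,\chi}\Big].$$
The coefficient of $r_{\ell,q,\chi}$ is a $[-1,1]$-valued function of $z_i$, and is absorbed into $\phi_i$.

A product of $[-1,1]$-valued factors is an average of sign products, and constant factors pad it to length $d$. The function in (6) is therefore a sum of at most $(H\beta)^dD(G+1)$ averages of audits with sign products. Sign products are closed under negation, so the theorem follows. ∎

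## B Finite-Sample Auditing

We use the matrix Rademacher inequality (Tropp, 2015, Theorem 4.1.1). For fixed real $n'\times n'$ matrices $A_t$ and independent uniform signs $\xi_t$, it states that $\mathbb E\|\sum_t\xi_tA_t\|\le\sqrt{2v\log(2n')}$, where $v=\max\{\|\sum_tA_tA_t^\top\|,\|\sum_tA_t^\top A_t\|\}$.

**Lemma B.1.** *Suppose that every row and column of each $A_t$ has absolute sum at most $L$, and that $\sum_{t,i,j}|A_t(i,j)|\le W$ with $W>0$. With the supremum over unit vectors $x_i,y_j$,*
$$\mathbb E\sup\sum_t\xi_t\sum_{i,j}A_t(i,j)\langle x_i,y_j\rangle\le\sqrt{8LWn'\log(2n')}.$$

*Proof.* Let $\Gamma$ be diagonal with $\Gamma_{ii}=W/n'+\sum_{t,j}|A_t(i,j)|$, and define $\Gamma'$ likewise from columns. Both have trace at most $2W$. Put $\tilde A_t=\Gamma^{-1/2}A_t\Gamma'^{-1/2}$. The supremum is at most $2W\|\sum_t\xi_t\tilde A_t\|$.

Cauchy–Schwarz gives $\|A_t^\top z\|^2\le L\sum_{i,j}|A_t(i,j)|z_i^2$ for every $z$. Hence $\sum_tA_tA_t^\top\le L\Gamma$ in the semidefinite order. Since $\Gamma'\ge(W/n')I$, we obtain $\|\sum_t\tilde A_t\tilde A_t^\top\|\le Ln'/W$. The transposed sum has the same bound, and the matrix Rademacher inequality completes the proof. ∎

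### Proof of Proposition 3.9

**Step 1: the class.** Let $M=N^{\lfloor d/2\rfloor}$. Let $M'=N$ for odd $d$ and $M'=1$ for even $d$. Then $M'\le M$ and $M\sqrt{M'}=N^{d/2}$. Group the coordinates to identify $[N]^d$ with $I_1\times I_2\times I_3$, where the three sets are disjoint and have sizes $M,M,M'$.

Consider families of unit vectors $e_S$, indexed by subsets of $I_1\cup I_2\cup I_3$ of size at most two, for which $\langle e_S,e_{S'}\rangle$ depends only on $S\triangle S'$. Let $\mathcal K$ consist of the functions
$$k(a,b,c)=\langle e_{\{a,b\}},e_{\{c\}}\rangle.$$
The constraints are linear in the Gram matrix, so this is a semidefinite program. Clearly $|k|\le1$. The scalars $e_S=\prod_{i\in S}x_i$ with $x_i=\pm1$ give all sign products. Multiplying $e_S$ by $(-1)^{|S\cap I_3|}$ negates $k$.

Write $z^t=(a_t,b_t,c_t)$. Set $\nu=N^{d/2}/n\le1$ and $L=\lceil\nu^{-2/3}\rceil\le2\nu^{-2/3}$.

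**Step 2: frequent pairs.** First take the indices $t$ whose pair $(a_t,c_t)$ occurs more than $L$ times. There are at most $n/L$ such pairs, and $k(a,b,c)=\langle e_{\{a,c\}},e_{\{b\}}\rangle$. Apply Lemma B.1 to single-entry matrices, with $W=n$ and $n'\le n/L+M$. After division by $n$, these indices contribute at most
$$\sqrt{8(1/L+\nu)\log(4n)}\le4\nu^{1/3}\sqrt{\log(4n)}.$$
The same bound covers the remaining indices whose pair $(b_t,c_t)$ occurs more than $L$ times.

**Step 3: the other indices.** Split them into at most $2M'$ groups, each having a common value of $c_t$ and at most $\lceil n/M'\rceil$ members. By Cauchy–Schwarz, their total is at most
$$\sum_{\text{groups}}\Big\|\sum_{t\in\text{group}}\xi_te_{\{a_t,b_t\}}\Big\|\le\sqrt{2M'(n+\Phi)},\tag{7}$$
where
$$\Phi=\sum_{t\sim t'}\xi_t\xi_{t'}\big\langle e_{\{a_t\}\triangle\{a_{t'}\}},\,e_{\{b_t\}\triangle\{b_{t'}\}}\big\rangle.$$
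Here $t\sim t'$ ranges over ordered pairs of distinct indices in the same group.

Let $\mathcal I$ be a uniformly random set of indices. Then $\Phi$ is four times the average, over $\mathcal I$, of the same sum restricted to $t\in\mathcal I$ and $t'\notin\mathcal I$. Move this average outside the supremum, and condition on $\mathcal I$ and the signs outside it.

For $t\in\mathcal I$, form an $M^2\times M^2$ matrix $A_t$ by adding $\xi_{t'}$ in row $(a_t,a_{t'})$ and column $(b_t,b_{t'})$ for each $t'\sim t$ outside $\mathcal I$. No value of $a$ or $b$ occurs more than $L$ times in a group, so the absolute row and column sums are at most $L$. We may take $W=n^2/M'$. Lemma B.1 yields
$$\mathbb E\sup\Phi\le4nM\sqrt{8L\log(2M^2)/M'}.$$
By Jensen's inequality, the expected supremum of (7), divided by $n$, is at most
$$\Big(2\nu+8\nu\sqrt{8L\log(2M^2)}\Big)^{1/2}\le7\nu^{1/3}\sqrt{\log(4n)}.$$
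The three contributions sum to the claimed bound. ∎

## C Proofs for Path-Boost

### C.1 Proof of Proposition 3.10

**Step 1: sampling.** Set
$$T=\lfloor8\tau^{-2}\log(K/\eta)\rfloor+1,\qquad n_0=\lceil(m/\eta)\log(2T|V|/\delta)\rceil.$$
Condition on the earlier rounds. A node that is heavy with probability above $\eta/m$ is missed in Step 2 of the algorithm with probability at most $\delta/(2T|V|)$. Thus, with probability $1-\delta/2$, every round's set $F$ satisfies the hypothesis of Theorem 3.8. Also $|F|\le1+sDn_0$.

Since $1/\theta\le s+1$ and $d\le s+1$, we have $G,\beta\le R^{O(1)}$ and $1/\tau,T\le R^{O(d)}$. It follows that $n_0,N\le mR^{O(1)}$. Moreover, $\log N\le\log(2KH)\le R^{O(1)}$.

Now condition on $F$ as well. For a fixed frame, $\langle\Psi\rangle_f=\mathbb E[k(z(X))\,\omega(X,Y)]$, where $|\omega|\le2$ and $\omega$ does not depend on $k$. Symmetrization, contraction, Proposition 3.9 and McDiarmid's inequality bound the estimation error uniformly over $\mathcal K$ by
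$$60\sqrt{\log(4n_1)}\,(N^{d/2}/n_1)^{1/3}+\sqrt{8\log(1/\delta')/n_1}$$
with probability $1-\delta'$. There are at most $K|\mathcal C|R^{O(d)}$ frames. A union bound shows that $n_1=m^{d/2}R^{O(d)}$ makes all estimation errors in all rounds at most $\tau/8$, with probability $1-\delta/2$.

The at most $2^{dN}$ sign products have Rademacher complexity at most $\sqrt{2dN/n_1}$. For exhaustive search, $n_1=mR^{O(d)}$ therefore suffices.

**Step 2: progress.** On these events, every update uses an audit with $\langle\Psi\rangle_f\ge\tau/2$. Since $|\Psi|\le1$, Hoeffding's lemma bounds the change in log loss by
$$\mathbb E\Big[\log\sum_yf(X)_ye^{\tau\Psi(X,y)/2}-\frac\tau2\Psi(X,Y)\Big]\le-\frac\tau2\langle\Psi\rangle_f+\frac{\tau^2}8\le-\frac{\tau^2}8.$$
The initial loss is at most $\log(K/\eta)$, so the algorithm returns within $T$ rounds.

**Step 3: the output.** At termination, every audit has true moment at most $3\tau/4+\tau/8+\tau/8=\tau$. Since $\bar f\ge(1-\eta)(1-\lambda)f$, Theorem 3.8 gives $\mathcal E(\bar f)\le5\eta+\lambda$.

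The initial mixing and the final passage to $\bar f$ increase the loss by at most $-2\log(1-\eta)-\log(1-\lambda)\le4\eta+2\lambda$. Each round approximately solves one polynomial-size semidefinite program per frame. The output is evaluated by replaying the updates. ∎

### C.2 Proof of Theorem 3.3

**Step 1: hierarchical rules are path rules.** For each $L\subseteq[D]$ with $|L|\le h$, let $\sigma_L(p,t)$ list $\pi_b(p)$ for the nodes $b\preceq t$ with depth in $L$, padded with ones to length $h$. There are at most $(D+1)^h\le G^h$ summaries, each with at most $G^h$ values. Take $H=G^h$.

Given an $(m,h,\theta)$-rule, let $Z_t(p)$ be the lexicographically largest tuple
$$\big(\mathrm{sc}_a(p),\ a,\ (\pi_b(p))_{b\in B(a)}\big)\quad\text{over actions with }v(a)\preceq t.$$
Property (P1) holds with $L$ equal to the set of depths of the nodes of $B$ on the path to $t$. Property (P2) holds with the rule's own set $B$. The report $Z(p)$ contains the action $\psi(p)$.

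**Step 2: UC and regret.** The subtrees in $B(a)$ are nested. Hence $U(a,y)=\gamma_a+\sum_{b\in B(a)}\gamma_{a,b}J_b(y)$ with $|\gamma_{a,b}|\le2$, and
$$U(a,y)-\sum_{y'}p_{y'}U(a,y')=\sum_{b\in B(a)}\gamma_{a,b}\{J_b(y)-\pi_b(p)\}.\tag{8}$$
In particular, $Z(p)$ determines $\mu_u(p)$. Index the terms in (8) by the position of $b$ in $B(a)$. Whenever $a$ is a function of the report, each position contributes at most twice a moment of the form (4). The factor $\mathbf 1\{\mu_u\in I\}$ can be included in $g$, so $\mathrm{UC}\le2h\mathcal E$.

Apply the same bound to $a=\psi(P)$ and to $a=\varphi(\psi(P))$. The expectation in (1) is then within $4h\mathcal E$ of its value with predicted payoffs. That value is nonpositive for a Bayes rule and $c\ge0$. Thus $\mathrm{Reg}\le4h\mathcal E$.

**Step 3: HUC.** The contribution of $v$ is linear in $u(p,\cdot)$ and vanishes on functions that are constant below $v$. The function $J_b$ therefore contributes zero unless $v$ is a strict ancestor of $b$. In that case, let $v'$ be the child of $v$ toward $b$. The contribution is
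$$\frac{\pi_b}{\pi_{v'}}J_{v'}-\frac{\pi_b}{\pi_v}J_v=\frac{\pi_b}{\pi_{v'}}(J_{v'}-\pi_{v'})-\frac{\pi_b}{\pi_v}(J_v-\pi_v).$$
For $b\in B(\psi(p))$, both $v$ and $v'$ are heavy, and the report determines $v'$ and $\pi_b$. Each of the two terms has the form (4), with weight $\min\{1,\pi_b/q\}$ as a function of the second argument $q$ of $g$. Thus $\mathrm{HUC}\le4h\mathcal E$.

**Step 4: parameters.** Apply Proposition 3.10 with $d=\max\{2,s\}$, $\lambda=0$ and $\eta=\min\{\theta/2,\varepsilon/(20h)\}$. All three errors and the increase in loss are at most $\varepsilon$. Since $R\le Q^{O(h)}$, both parts follow. ∎

### C.3 Upper Bounds in Theorem 3.5

Set $\theta=\varepsilon/20$ and $\eta=\theta/2$. For $\eta'\le1/3$, the AND of $k$ bits is uniformly within $\eta'$ of a polynomial of degree $O(\sqrt{k\log(1/\eta')})$ (Buhrman et al., 1999). Hence (5) holds for some $d\le s$ with $d=O(\sqrt{\varepsilon^{-1}\log(2/\varepsilon)})$.

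**All cuts.** Use the summaries of Appendix C.2 with $h=1$, and take $\lambda=2\theta$. The output gives $y_0$ probability at least $(1-\eta)2\theta>\theta$. Every cut contains a node above or equal to $y_0$, so its most probable node is heavy.

On the range of the output, each top-1 rule therefore agrees with an $(m,1,\theta)$-rule whose root action is never selected. Appendix C.2 bounds the three errors by $4(5\eta+\lambda)<\varepsilon$. The loss increases by at most $4\eta+2\lambda<\varepsilon$, and $R\le Q^{O(1)}$.

**Monotone problems.** Take $\lambda=0$ and a single summary. For each $k\in[s]$, it records the greatest depth on the path to $t$ at which the subtree probability exceeds $k\theta$. It has at most $H=(D+1)^s$ values and determines $\pi_b^\downarrow(p)$ for all $b\preceq t$. Define, in lexicographic order,
$$Z_t(p)=\max_{a\in\mathcal A}\Big(\gamma_a+\sum_{\rho\ne b\preceq v(a),\ b\preceq t}\gamma_{a,b}\pi_b^\downarrow(p),\ a\Big).$$
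Property (P1) is immediate. Because $\gamma_{a,b}\ge0$, property (P2) holds with $B$ equal to the set of at most $mD$ non-root nodes on paths to anchors. Since $\pi_b^\downarrow=0$ unless $b$ is heavy, the action in $Z(p)$ is the plug-in action.

Fix $\varphi$. Independently for each action $a$, draw a node $w(a)$ that equals $b$ with probability $\gamma_{\varphi(a),b}/2$ and equals $\rho$ otherwise. By (3), the payoff residual of $\varphi(a)$ is twice the average of $J_{w(a)}(Y)-\pi_{w(a)}(P)$. Realized and predicted payoffs of $\varphi(\psi(P))$ thus differ by at most $2\mathcal E$ in $c$-weighted expectation. The same holds for $\psi(P)$.

Rounding down lowers each predicted payoff by between $0$ and $2\theta$. The swap regret is therefore at most $4\mathcal E+2\theta\le20\eta+2\theta<\varepsilon$. Proposition 3.10, with $mD$ in place of $m$ and $R\le Q^{O(1/\varepsilon)}$, gives the sample bound. ∎

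## D Lower Bounds

### D.1 A Parity Hidden in a Cut

Fix $d\ge1$ and $\theta\in[0,1/d)$. Set
$$\kappa=\frac{1/d-\theta}{16},\qquad\Delta_0=\frac{\kappa^22^{-d}}4,\qquad\varepsilon_0=\frac{\Delta_0^2}8=2^{-23}4^{-d}(1/d-\theta)^4.$$
The root has one leaf child $y_*$ and internal children $v(i,j,\sigma)$ for $i\in[d]$, $j\in[N]$ and $\sigma=\pm1$. Each internal child has two leaves, so $K=4dN+1$.

An input $x=((j_i,\sigma_i))_{i\le d}$ consists of uniformly random distinct indices and independent uniform signs. Write $v_i=v(i,j_i,\sigma_i)$. For $b\in[-1,1]$, let $p^b(x)$ assign

- mass $1/d$ to each of $v_1,\dots,v_{d-1}$,
- mass $1/d-4\kappa(1+b)$ to $v_d$, and
- mass $4\kappa(1+b)$ to $y_*$.

Each $v_i$ divides its mass equally between its leaves. The base predictor is $f_0=p^0$. Under the *null law*, $Y\sim f_0(X)$. Under the *planted law* for $\zeta\in\{\pm1\}^N$, we have $Y\sim p^b(X)$ with $b=\frac12\prod_i\sigma_i\zeta_{j_i}$.

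Let $\mathrm{dist}(f)=\mathbb E[\mathrm{TV}(f(X),f_0(X))]$, where TV is total variation distance. It is the same under all these laws.

**Lemma D.1.** *Let $f$ be positive with $\mathrm{dist}(f)\le\Delta_0$. Under each planted law, some Chow rule with threshold above $\theta$ has UC, HUC and Reg greater than $\varepsilon_0$. The top-1 rule at the same cut has UC and HUC greater than $\varepsilon_0$.*

*Proof.* Define a cut containing $y_*$ as follows. For $i<d$, replace $v(i,j,\sigma)$ by its two leaves if $\sigma=\zeta_j$, and keep it otherwise. For $i=d$, keep the node if $\sigma=\zeta_j$, and replace it otherwise.

Use Chow's rule with abstention payoff $t=1/d-5\kappa>\theta$. It reports the top node of the cut if that node's probability exceeds $t$, and abstains otherwise. This is a Bayes rule. Let
$$I=(t,t+2\kappa),\qquad E=\{\sigma_i=\zeta_{j_i}\text{ for all }i\},$$
so that $\mathbb P(E)=2^{-d}$. Call $x$ *good* if $\mathrm{TV}(f(x),f_0(x))<\kappa$. Since $\kappa\le1/(16d)$, every leaf has predicted probability below $1/(2d)+\kappa\le t$ on a good input. So does every internal child other than $v_1,\dots,v_d$. There are three cases for a good input.

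- On $E$, both rules report $v_d$, with predicted utility in $I$. Its true probability is $t-\kappa$.
- If $\sigma_i\ne\zeta_{j_i}$ for some $i<d$, both rules report such a node $v_i$. The predicted utility exceeds $1/d-\kappa$ and lies outside $I$.
- Otherwise, all of $v_1,\dots,v_d$ are replaced by leaves. Chow's rule abstains, and both predicted utilities are at most $t$.

On a good input, the conditional UC moment for $I$ is therefore at most $-\kappa\mathbf 1_E$. The same holds for the root's HUC moment, because the root contribution of $J_{v_d}$ is its entire residual. For Chow's rule, swapping every action $v(d,\cdot,\cdot)$ to abstention gains exactly $\kappa\mathbf 1_E$.

On other inputs, these quantities have absolute value at most one. By Markov's inequality, those inputs have probability at most $\Delta_0/\kappa$. Each error is thus at least
$$\kappa2^{-d}-2\Delta_0/\kappa=\kappa2^{-d}/2>\varepsilon_0.\qquad∎$$

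### D.2 Computational Lower Bounds

Let $d\ge3$ and $\varepsilon\le\varepsilon_0$. Suppose that a polynomial-time algorithm succeeds with $O(K^{d/2-\alpha})$ samples. For large $N$, this is at most $N^{d/2-\alpha/2}$.

Given an XOR sample $(j_1,\dots,j_d,b)$, draw uniform signs $\sigma_i$ to form $X$. Then draw $Y\sim p^{b'}(X)$ with $b'=b\prod_i\sigma_i$. The map $b\mapsto p^b$ is affine, so null XOR samples produce the null law and planted XOR samples produce the planted law. Run the algorithm on these samples and $f_0$, obtaining $f$.

Under the null law, $\mathcal L(f)-\mathcal L(f_0)=\mathbb E\,\mathrm{KL}(f_0(X)\,\|\,f(X))$. On success, Pinsker's and Jensen's inequalities give $\mathrm{dist}(f)\le\sqrt{\varepsilon_0/2}=\Delta_0/4$. Under a planted law, success and Lemma D.1 give $\mathrm{dist}(f)>\Delta_0$.

We can generate inputs ourselves, and so estimate $\mathrm{dist}(f)$ to within $\Delta_0/4$ with probability $0.99$ in polynomial time. Comparing the estimate with $5\Delta_0/8$ distinguishes the two cases with advantage at least $1/3-0.02>1/4$. This contradicts Assumption 3.2.

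Taking $d=s$ proves Theorem 3.4(2). For the last claim of Theorem 3.5, take $\theta=0$ and use the top-1 part of Lemma D.1. Then $\varepsilon_0\ge2^{-23-6d}$, so we may choose $d=\lfloor(\log_2(1/\varepsilon)-23)/6\rfloor$. ∎

### D.3 Statistical Lower Bound

Take $d=1$. The hypothesis of Theorem 3.4 implies $\varepsilon\le\varepsilon_0$. Draw $\zeta$ uniformly, and suppose that the algorithm uses $n\le\varepsilon_0N$ samples from the planted law.

Let $\zeta'$ agree with $\zeta$ on the indices seen in the sample and equal $-\zeta$ elsewhere. Given the sample and the algorithm's randomness, $\zeta'$ and $\zeta$ have the same distribution. With probability at least $1/3$, the output $f$ therefore succeeds under both planted laws. Fix such an outcome and average the two instances of (2).

On inputs with unseen indices, the two label distributions average to $f_0$. The averaged excess loss there is $\mathrm{KL}(f_0(X)\|f(X))$. The other inputs have probability at most $\varepsilon_0$. On them, the excess loss is at least $-\mathrm{KL}(p^{\pm1/2}\|p^0)\ge-1$, because $p^{\pm1/2}\le\frac32p^0$. Hence
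$$\mathbb E\big[\mathbf 1\{\text{index unseen}\}\,\mathrm{KL}(f_0(X)\|f(X))\big]\le2\varepsilon_0.$$
Pinsker's and Jensen's inequalities give $\mathrm{dist}(f)\le\varepsilon_0+\sqrt{\varepsilon_0}\le\Delta_0$. By Lemma D.1, this contradicts success. Thus $n>\varepsilon_0(K-1)/4$, which proves Theorem 3.4(1). ∎
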